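# Asymptotically Optimal Integral Online Matching in Bounded Degree Graphs, for Every Degree Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online bipartite matching with adversarial arrivals when every online vertex has degree at most $d$. The algorithm is promised a *profile* $\mu$: a lower bound on the distribution of $a=\min(1,\deg/d)$ over the offline vertices of an optimal matching. For every $\mu$ we determine the optimal competitive ratio up to an additive $O(1/\sqrt d)$. Without weights it is
$$\max_{0\le\theta\le1}\Big\{1-e^{\theta-1}\,\mathbb E_{a\sim\mu}[1-\min(a,\theta)]\Big\},$$
and with vertex weights it is given by a second explicit formula. Both ratios are attained by randomized *integral* algorithms with *unit capacities*, and both upper bounds hold even for fractional algorithms.

For $(k,d)$-bounded graphs with $\alpha=k/d\le1$, the unweighted ratio tends to $1-(1-\alpha)e^{\alpha-1}$ as $d\to\infty$. Cohen and Peng had reached this value only fractionally or under a small-bid assumption. With vertex weights, the limiting ratio exceeds $1-1/e$ if and only if $\alpha>(e-2)/(e-1)$.

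**Keywords and phrases** Online matching, Ranking, randomized primal-dual analysis, bounded-degree graphs, vertex weights

## 1 Introduction

An advertising platform assigns impressions to advertisers as the impressions appear, and it cannot revise its choices. Online bipartite matching, introduced by Karp, Vazirani and Vazirani [16], is the basic model of this task. Its optimal competitive ratio is $1-1/e$. The same ratio is optimal with vertex weights [2] and for AdWords with small bids [19].

To explain when one can do better, Naor and Wajc [20] proposed $(k,d)$-bounded graphs, in which offline degrees are at least $k$ and online degrees are at most $d$. Cohen and Peng [10] treated the range $k\le d$. They showed that the optimal *fractional* ratio is $1-(1-k/d)(1-1/d)^{d-k}$. For large $d$ and $\alpha=k/d$, this approaches
$$\tau(\alpha)=1-(1-\alpha)e^{\alpha-1}.$$

Three questions remain.

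1. Does this improvement exist in the original problem, where each offline vertex is matched once? The rounding used in [10] needs capacities much larger than $\log|L|$, where $L$ is the offline side. Integrality can have a real cost. For online degree two, the optimal fractional and integral ratios are $0.75$ and $0.7177\ldots$ [5], and budgeted allocation with large bids has ratio below $1-1/e$ [21].
2. What happens when the offline vertices have different weights?
3. What happens when their degrees are uneven? A single vertex of low degree makes the parameter $k$ useless.

We answer all three, up to an additive $O(1/\sqrt d)$.

**Related work.** For $k\ge d$, the optimal deterministic ratio is $1-(1-1/d)^k$ [20], and Albers and Schubert [3] extended this to arbitrary capacities. Cohen and Wajc [12] gave a randomized $(1-O(\sqrt{\log d/d}))$-competitive algorithm for $d$-regular graphs and an upper bound of $1-\Omega(1/\sqrt d)$. Feng et al. [15] obtained better guarantees for small $d$ when $k\ge d$. Xu [22] showed that Ranking is only $(1-1/e+o(1))$-competitive even on regular graphs.

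For $k<d$, unit capacities and $d\to\infty$, the best integral guarantee we know of is $\max(1-1/e,\alpha)$. It comes from running Ranking or from rounding the uniform fractional matching [11, 12].

Choo, Jin and Shin [9] balance fractional water-filling against an advised matching. Aamand, Chen and Indyk [1] use predictions of individual degrees, mainly in random graphs. Borst and Springer [6] modify Ranking with a threshold to obtain fairness guarantees.

**Our Contributions.** A *profile* is a probability distribution $\mu$ on $[0,1]$. A *$(\mu,d)$-graph* has online degrees at most $d$, and the normalized degrees of the offline vertices of some optimal matching stochastically dominate $\mu$ (Definition 4). Every $(k,d)$-graph with $k\le d$ is a $(\mu,d)$-graph for the point mass at $k/d$. Put $F(\theta)=\mathbb E_{a\sim\mu}\min(a,\theta)$ and
$$\tau(\mu)=\max_{\theta\in[0,1]}\Big\{1-e^{\theta-1}\big(1-F(\theta)\big)\Big\},$$
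$$\sigma(\mu)=\max_{\lambda,\theta\in[0,1]}\Big\{\lambda F(\theta)+(1-\lambda)\Big(1-e^{-(1-\lambda\theta)/(1-\lambda)}\Big)\Big\}.$$
The second summand in $\sigma$ is read as $0$ when $\lambda=1$.

► **Theorem 1.** *For every $d$ and every profile $\mu$, both known to the algorithm, there is a randomized integral algorithm that is $(\tau(\mu)-1/\sqrt d)$-competitive on unweighted $(\mu,d)$-graphs. No online algorithm, even a fractional one, is better than $(\tau(\mu)+7/\sqrt d)$-competitive on these graphs.*

► **Theorem 2.** *The same two statements hold for vertex-weighted $(\mu,d)$-graphs, with $\sigma(\mu)$ in place of $\tau(\mu)$.*

► **Corollary 3.** *Let $1\le k\le d$ and $\alpha=k/d$. Up to an additive $O(1/\sqrt d)$, the optimal randomized integral ratio on $(k,d)$-graphs is $\tau(\alpha)$ without weights. With vertex weights it is*
$$\sigma(\alpha)=\begin{cases}1-1/e,&\alpha\le\frac{e-2}{e-1}\approx0.418,\\[2pt] 1-ce^{-c},\ \text{ where }\ \dfrac{c}{e^c-1}=1-\alpha,&\frac{e-2}{e-1}<\alpha<1,\\[2pt] 1,&\alpha=1.\end{cases}$$

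| | $\alpha=1/3$ | $\alpha=1/2$ | $\alpha=2/3$ | $\alpha=3/4$ | $\alpha=9/10$ |
|---|---|---|---|---|---|
| Earlier integral guarantee | 0.6321 | 0.6321 | 0.6667 | 0.7500 | 0.9000 |
| Optimal, unweighted | 0.6577 | 0.6967 | 0.7612 | 0.8053 | 0.9095 |
| Optimal, vertex-weighted | 0.6321 | 0.6423 | 0.7163 | 0.7742 | 0.9027 |

**Figure 1** Integral competitive ratios on $(k,d)$-graphs with unit capacities, as $d\to\infty$.

The order of the loss $1/\sqrt d$ cannot be improved uniformly in $\mu$, because of the upper bound of [12] for regular graphs. We do not determine the exact ratio for fixed $d$.

Our algorithms do not round a water-filling solution. We view Ranking as an auction, following [13, 14], and turn each low rank into a *deadline*. A vertex raises its bid as its current degree approaches its deadline. Favoring high current degree goes back to [20]. The new step is to charge the cost of raising the bid to the winning bids of *all* the vertex's neighbors (Lemma 7).

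For the upper bounds, we start from the hard instance of [10], which builds on [4]. We run it with groups of size about $\sqrt d$ and use the remaining edges to produce the profile. These edges are placed so that the bound on the algorithm's value is unaffected.

## 2 Preliminaries

### The online matching problem

The input is a bipartite graph $G=(L,R,E)$ with weights $w_i>0$ for $i\in L$. In the unweighted problem every weight is $1$. The set $L$ and its weights are known in advance. The vertices of $R$ arrive one at a time with their edges, and each is either matched at once to a free neighbor or discarded. The value $\mathrm{ALG}$ is the total weight of the matched offline vertices, and $\mathrm{OPT}$ is the largest value of a matching.

An algorithm is $\Gamma$-competitive if $\mathbb E[\mathrm{ALG}]\ge\Gamma\cdot\mathrm{OPT}$ for every input fixed before its random choices. A *fractional* algorithm chooses amounts $f_{ij}\ge0$ when $j$ arrives, with total at most $1$ at every vertex, and earns $\sum w_if_{ij}$.

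► **Definition 4** ($(\mu,d)$-graph). *Let $a_i=\min(1,\deg(i)/d)$. We call $G$ a $(\mu,d)$-graph if every $j\in R$ has degree at most $d$ and some maximum-weight matching, with offline endpoints $L^*$, satisfies*
$$w(\{i\in L^*:a_i>t\})\ \ge\ \mu((t,1])\cdot w(L^*)\qquad\text{for all }t\in[0,1].$$

Integrating this inequality over $t\in[0,\theta]$ gives
$$\sum_{i\in L^*}w_i\min(a_i,\theta)\ \ge\ F(\theta)\cdot\mathrm{OPT}.\tag{1}$$

### Reference allocations

We analyze our algorithms in slightly greater generality. Each $j$ arrives with numbers $x_{ij}\in[0,\varepsilon]$ on its edges. These depend only on the input and satisfy $\sum_ix_{ij}\le1$. We write
$$z_{ij}=\sum_{j'\text{ before }j}x_{ij'},\qquad a_i=\min\Big(1,\sum_jx_{ij}\Big).$$
For $(\mu,d)$-graphs we take $x_{ij}=\varepsilon=1/d$, and the two meanings of $a_i$ agree. We write $u^+=\max(u,0)$.

## 3 Matching on bounded-degree graphs

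This section proves the first half of Theorem 1. It follows from (1) and the next theorem, with $\theta$ chosen to attain $\tau(\mu)$.

► **Theorem 5.** *For every $\theta\in[0,1]$, every unweighted graph and every matching with offline endpoints $L^*$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{ALG}]\ \ge\ \sum_{i\in L^*}\Big(1-e^{\theta-1}\big(1-\min(a_i,\theta)\big)-\sqrt\varepsilon\Big).$$

### 3.1 The Deadline-Ranking algorithm

Both of our algorithms are *auctions* of the following form. Each $i\in L$ draws an independent uniform rank $r_i\in[0,1]$. When $j$ arrives, each neighbor $i$ has a bid $b(i,j)\in[0,w_i]$ that depends only on $r_i$ and on the input so far. If $j$ has a free neighbor, it is matched to the free neighbor with the highest bid. Ties are broken by a fixed order on $L$.

Define
$$\varphi(z)=\max\big(0,\ \min(1,\ 1+z/\sqrt\varepsilon)\big).$$
Thus $\varphi(z_{ij}-r)$ climbs from $0$ to $1$ as $z_{ij}$ moves from $r-\sqrt\varepsilon$ to the deadline $r$.

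> **Algorithm 1** Deadline-Ranking, with parameter $\theta$.
>
> Let $\beta=1-e^{\theta-1}$. Run the auction with these bids:
> 1. If $r_i\le\theta$, then $b(i,j)=\beta+(1-\beta)\,\varphi(z_{ij}-r_i)$.
> 2. If $r_i>\theta$, then $b(i,j)=1-e^{r_i-1}$.

For $\theta=0$ this is Ranking.

When $j$ is matched to $i$, let $u_j=b(i,j)$ be the winning bid and let $y_i=w_i-b(i,j)$ be the surplus of $i$. Both are $0$ for unmatched vertices. All these numbers are nonnegative, and
$$\mathrm{ALG}=\sum_{i\in L}y_i+\sum_{j\in R}u_j.\tag{2}$$

### 3.2 The algorithm's monotonicity

Fix $i\in L$. Let $u_j^{-i}$ be the winning bid at $j$ when $i$ is deleted and all other bids are kept. It does not depend on $r_i$. The next lemma is the standard one for Ranking [13]. It remains true when bids vary with $j$.

► **Lemma 6.** *In any auction, (a) $u_j\ge u_j^{-i}$ for every $j$, and (b) if $b(i,j)>u_j^{-i}$, then $i$ is matched to $j$ or to an earlier vertex.*

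**Proof.** We show by induction that every vertex free in the run without $i$ is also free in the full run. Suppose that $j$ takes $v$ in the full run. If $v$ is free in the run without $i$, then it is the preferred free neighbor of $j$ there too, and both runs remove it. Otherwise, removing $v$ preserves the inclusion. This proves (a).

For (b), suppose that $i$ is free when $j$ arrives. Then the two runs have agreed so far, so $i$ has the highest bid among the free neighbors of $j$. ◀

### 3.3 The cost of meeting a deadline

The next lemma is the core of both algorithms. Its proof is the double counting behind Little's law [18]. What a vertex pays is governed by how long it waits, and only a short interval of deadlines can be waiting at a neighbor whose winning bid is low.

► **Lemma 7.** *Fix $i$, the bids of all other vertices, $\theta\in[0,1]$ and $\beta\in[0,w_i)$. Let $y_i(r)$ be the surplus of $i$ when it bids $\beta+(w_i-\beta)\varphi(z_{ij}-r)$ at each neighbor $j$. Then*
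$$\int_0^\theta y_i(r)\,dr+\sum_{j}x_{ij}\,(u_j^{-i}-\beta)^+\ \ge\ (w_i-\beta)\big(\min(a_i,\theta)-\sqrt\varepsilon\big).$$

**Proof.** Let $\delta=\sqrt\varepsilon$ and $\theta'=\min(a_i,\theta)$. List the neighbors of $i$ as $j_1,\dots,j_m$ in order of arrival. For $t\le m$ put
$$x_t=x_{ij_t},\qquad v_t=\frac{(u_{j_t}^{-i}-\beta)^+}{w_i-\beta}.$$
For $t\le m+1$ put $z_t=x_1+\dots+x_{t-1}$ and $\varphi_t(r)=\varphi(z_t-r)$. Let $t(r)$ be the first $t\le m$ with $\varphi_t(r)>v_t$, or $m+1$ if there is none.

We claim that, for $r\in[0,\theta']$,
$$y_i(r)\ge(w_i-\beta)\big(1-\varphi_{t(r)}(r)\big).$$
If $t(r)\le m$, then by Lemma 6(b) vertex $i$ is matched no later than $j_{t(r)}$. Its bids never decrease, so the claim follows. If $t(r)=m+1$, the right side is $0$ because $r\le z_{m+1}$.

It therefore suffices to prove
$$\int_0^{\theta'}\varphi_{t(r)}(r)\,dr\ \le\ \sum_{t=1}^mx_tv_t+\delta.\tag{3}$$
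Since $t<t(r)$ implies $\varphi_t(r)\le v_t$, telescoping gives
$$\varphi_{t(r)}(r)\ \le\ \varphi_1(r)+\sum_{t=1}^m\mathbf 1[\varphi_t(r)\le v_t]\cdot\frac1\delta\int_{z_t}^{z_{t+1}}\mathbf 1[z<r<z+\delta]\,dz.$$
The integral of $\varphi_1$ over $r\ge0$ is $\delta/2$.

Now fix $t$ and $z\in[z_t,z_{t+1}]$, and consider the values $r\le\theta'$ for which both indicators equal $1$. Such values exist only if $z<1$. They satisfy $r>z_t$, and so $1+(z_t-r)/\delta\le\varphi_t(r)\le v_t$. Hence they lie in the interval $[z_t+\delta-\delta v_t,\ z+\delta)$, whose length is $\delta v_t+(z-z_t)$.

Let $x_t'\le\varepsilon$ be the length of $[z_t,z_{t+1}]\cap[0,1]$. After integration over $r$, the $t$-th summand contributes at most $x_tv_t+(x_t')^2/(2\delta)$. Since $\sum_tx_t'\le1$, the total error is at most $\delta/2+\varepsilon/(2\delta)=\delta$. This proves (3). ◀

### 3.4 The algorithm's competitive ratio

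**Proof of Theorem 5.** Let $j(i)$ be the partner of $i\in L^*$ in the given matching. Since $\sum_ix_{ij}\le1$,
$$u_j\ \ge\ \min(u_j,\beta)+\sum_ix_{ij}(u_j-\beta)^+.$$
By (2) and Lemma 6(a),
$$\mathrm{ALG}\ \ge\ \sum_{i\in L^*}\Big(y_i+\sum_jx_{ij}(u_j^{-i}-\beta)^++\min\big(u^{-i}_{j(i)},\beta\big)\Big).$$
Fix $i\in L^*$ and all ranks except $r_i$, and write $u=u^{-i}_{j(i)}$. Only $y_i$ depends on $r_i$ in the $i$-th summand. We bound its expectation in two parts.

*Ranks $r_i\le\theta$.* By Lemma 7,
$$\int_0^\theta y_i\,dr_i+\sum_jx_{ij}(u_j^{-i}-\beta)^+\ \ge\ e^{\theta-1}\big(\min(a_i,\theta)-\sqrt\varepsilon\big).$$

*Ranks $r_i>\theta$.* If $u<\beta$, then by Lemma 6(b) vertex $i$ is matched whenever $\theta<r_i<1+\ln(1-u)$. Its surplus is then $e^{r_i-1}$, which integrates over this range to $\beta-u$. So, for every $u$,
$$\int_\theta^1y_i\,dr_i+\min(u,\beta)\ \ge\ \beta=1-e^{\theta-1}.$$

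Adding the two bounds and summing over $L^*$ proves the theorem. ◀

## 4 Upper Bounds for matching

► **Theorem 8.** *No fractional online algorithm, deterministic or randomized, is better than $(\tau(\mu)+7/\sqrt d)$-competitive on unweighted $(\mu,d)$-graphs. This holds even on graphs with a matching that covers $L$.*

Here and in Section 6 we assume $d\ge49$, since otherwise the bound exceeds $1$. We set $D=\lfloor\sqrt d\rfloor\ge7$, so that $6/D\le7/\sqrt d$.

We construct random instances on which $\mathrm{OPT}$ is constant. By averaging, it suffices to bound the expected value of deterministic algorithms.

We add edges by *dealing*. Suppose that each offline vertex requests at most $N$ edges, and that there are at most $N\Delta$ requests in total. List the requests vertex by vertex and assign them cyclically to $N$ online vertices. Each online vertex then receives at most $\Delta$ edges, and no pair occurs twice.

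### 4.1 Ladders and prices

A *ladder* has $n$ offline vertices of a common weight $w$, all initially *active*. Its parameters are $m_1,\dots,m_S\in\{1,\dots,D-1\}$, and $n$ is a multiple of $D^S$. Round $t$ has three steps.

1. The active vertices are partitioned into groups of size $D$.
2. For each group, $m_t$ online vertices arrive, each adjacent to the whole group.
3. In each group, a uniformly random set of $m_t$ vertices *retires*.

The vertices still active after round $S$ are *survivors*. Each survivor then receives $d$ private online neighbors. A ladder always has a matching that covers its offline side.

Put
$$q_t=\prod_{t'\le t}\Big(1-\frac{m_{t'}}D\Big),\qquad s=q_S,\qquad c=\frac1D\sum_tm_t,\qquad p_t=\frac{s}{q_{t-1}}.$$
A vertex that is active in round $t$ survives with probability $p_t$.

Give each online vertex of round $t$ the *price* $\pi_j=w(1-p_t)$, and give private vertices price $0$. Round $t$ has $nq_{t-1}m_t/D=n(q_{t-1}-q_t)$ online vertices. The total price is therefore
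$$nw\sum_t\frac{m_t}D\,(q_{t-1}-s)=nw\,(1-s-cs).\tag{4}$$

► **Lemma 9.** *Consider ladders run one after another, with extra edges and a fixed set of extra online vertices of fixed prices $\pi_j\ge0$. Assume that everything revealed at any time is determined by earlier retirements. Assume also that every extra edge $(i,j)$ satisfies one of the following:*

- *(a) $j$ belongs to a round of the ladder of $i$, and $i$ is active in that round;*
- *(b) $\pi_j\ge w_i$.*

*Then every fractional algorithm satisfies*
$$\mathbb E[\mathrm{ALG}]\ \le\ \sum_{\text{ladders}}nw\,(1-cs)+\sum_{\text{extra }j}\pi_j.$$

**Proof.** Each online vertex is used to an extent of at most $1$, so
$$\mathrm{ALG}\le\sum_j\pi_j+\sum_i\sum_j(w_i-\pi_j)f_{ij}.$$
Fix $i$. Let $f_t$ be the amount it receives from round $t$ of its ladder while it is active, and let $f_\infty$ be the amount it receives from private vertices. Edges of type (b) contribute at most $0$. The inner sum is thus at most $w_i(\sum_tp_tf_t+f_\infty)$.

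Let $I$ indicate that $i$ survives. The amount $f_t$ is determined before the retirements of round $t$, so $\mathbb E[p_tf_t]=\mathbb E[If_t]$. Also $f_\infty=If_\infty$. Since $\sum_tf_t+f_\infty\le1$, the expected inner sum is at most $w_i\,\mathbb E[I]=w_is$. Adding (4) proves the lemma. ◀

### 4.2 The degree schedule

Edges of type (a) leave this bound unchanged. However, they must be given to a vertex before its retirement time is known. The next lemma provides a schedule for giving them.

Call a stochastic matrix $K$ on $\{0,\dots,D\}$ *admissible* if row $h$ has mean $h$ and the rows are stochastically nondecreasing in $h$. Equivalently, $K$ fixes the identity function and maps nondecreasing functions to nondecreasing functions. In particular, a product of admissible matrices is admissible.

The lemma is a discrete relative of classical results on martingale kernels [8, 17]. We include a proof.

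► **Lemma 10.** *Let $T$ and $Z$ take values in $\{0,\dots,D\}$ with rational probabilities. Suppose that $\mathbb E\min(T,y)\ge\mathbb E\min(Z,y)$ for $y=0,\dots,D$. Then there is a rational admissible $K$ such that $Y\sim K(T,\cdot)$ stochastically dominates $Z$.*

**Proof.** For admissible $K$, let $H(y)=\mathbb E\min(Y,y)-\mathbb E\min(Z,y)$. Minimize $\sum_yH(y)$ over admissible $K$ subject to $H\ge0$. This is a bounded linear program with rational data, and the identity matrix is feasible. Take a rational optimal $K$.

For $0<y<D$ we have
$$H(y+1)-2H(y)+H(y-1)=\Pr[Z=y]-\Pr[Y=y].$$
We claim that this quantity is nonnegative. If $H(y)=0$, the left side is nonnegative.

Suppose instead that $H(y)>0$. For small $\eta>0$, let $K_\eta$ move $y$ to each of $y-1$ and $y+1$ with probability $\eta$, and let it fix all other points. This matrix is admissible. Replacing $K$ by $KK_\eta$ lowers $H(y)$ by $\eta\Pr[Y=y]$ and changes no other value of $H$. Optimality forces $\Pr[Y=y]=0$, so the right side is nonnegative.

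Thus $H$ is convex, with $H(0)=0\le H(1)$, and hence nondecreasing. Its increments are $\Pr[Y>y]-\Pr[Z>y]$, which proves the lemma. ◀

### 4.3 The instance

**Proof of Theorem 8.** Round $a\sim\mu$ up to a multiple of $1/D$, and then round each tail probability up to a multiple of $1/D$. The resulting profile $\bar\mu$ dominates $\mu$. Each step raises $F$ by at most $1/D$, so $\tau(\bar\mu)\le\tau(\mu)+2/D$. Let $\bar F$ be the function $F$ of $\bar\mu$, let $Z/D\sim\bar\mu$, and put
$$M=1-\tau(\bar\mu)=\min_{\theta}e^{\theta-1}(1-\bar F(\theta))\le1/e.$$

**The ladder.** The function $\psi(\alpha)=(1-\alpha)e^{\alpha-1}$ decreases from $1/e$ to $0$ on $[0,1]$ and is $1$-Lipschitz. Let $A$ be the least positive integer with $\psi(A/D)\le M$. Then $\psi(A/D)\ge M-1/D$. If $A=D$, then $\tau(\bar\mu)\ge1-1/D$ and the theorem is trivial. So assume $A<D$.

Use one ladder of weight $1$, with $m_1=A$ followed by $D-A$ rounds with $m_t=1$. Then $c=1$ and
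$$s=\Big(1-\frac AD\Big)\Big(1-\frac1D\Big)^{D-A}\ \ge\ \psi(A/D)\,e^{-1/D}\ \ge\ M-\frac2D.\tag{5}$$
Here we used $1-1/D\ge e^{-1/(D-1)}$ and $A\ge1$.

Let $h_t=m_1+\dots+m_t$, so that $h_0=0$ and $h_S=D$. Define the *level* $T$ of a vertex to be $h_t$ if it retires in round $t$, and $D$ if it survives.

For integers $y\le A$ we have $\mathbb E\min(T,y)=y\ge\mathbb E\min(Z,y)$. For $A<y\le D$, summing the tail probabilities of $T$ gives
$$1-\frac{\mathbb E\min(T,y)}D=\Big(1-\frac AD\Big)\Big(1-\frac1D\Big)^{y-A}\le\psi(A/D)\,e^{1-y/D}\le Me^{1-y/D}\le1-\bar F(y/D).$$
Since $\bar F(y/D)=\mathbb E\min(Z,y)/D$, Lemma 10 applies and gives a matrix $K$.

Let $N$ be a common denominator of the entries of $K$. For $\xi\in\{1,\dots,N\}$, let $X_h(\xi)$ be the $\xi$-th smallest element of the multiset that contains each $y$ exactly $NK(h,y)$ times. Then $X_h(\xi)$ is nondecreasing in $h$, and its average over $\xi$ is $h$.

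Divide the offline vertices into $N$ *types* $\xi$, each of size $dD^S$, and form all groups within types. In every outcome, the levels within each type have exactly the distribution of $T$. Hence the empirical distribution of $X_T(\xi)$ over the $n$ offline vertices dominates that of $Z$. It remains to give each vertex degree at least $dX_T(\xi)/D$.

**Edges during the rounds.** Let $\Delta=\lfloor d/D\rfloor-1$. In round $t$, each active vertex of type $\xi$ requests
$$\Delta\,\big(X_{h_t}(\xi)-X_{h_{t-1}}(\xi)\big)$$
edges, which is at most $d$. The total number of requests is $nq_{t-1}\Delta m_t$.

The round has $nq_{t-1}m_t/D\ge d$ online vertices. Dealing the requests to them adds at most $D\Delta\le d-D$ edges to each, so their degrees stay at most $d$. If a dealt edge is already present, we keep one copy. These edges have type (a), and they give each offline vertex degree at least $\Delta X_T(\xi)$.

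**Edges at the end.** Each vertex now lacks at most $2D$ edges. Deal the missing edges to $2n/D$ extra online vertices of price $1$, which arrive last. Each receives at most $D^2\le d$ edges, all of type (b).

Every outcome is now a $(\mu,d)$-graph with $\mathrm{OPT}=n$. By Lemma 9 and (5),
$$\frac{\mathbb E[\mathrm{ALG}]}n\le1-s+\frac2D\le\tau(\bar\mu)+\frac4D\le\tau(\mu)+\frac6D.$$
◀

## 5 Vertex-weighted matching

With weights, no single threshold $\beta$ suits all vertices. We divide each winning bid in the fixed proportion $\lambda:1-\lambda$ instead. The first half of Theorem 2 follows from (1) and the next theorem.

► **Theorem 11.** *For all $\lambda,\theta\in[0,1]$, every vertex-weighted graph and every matching with offline endpoints $L^*$, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{ALG}]\ \ge\ \sum_{i\in L^*}w_i\Big(\lambda\min(a_i,\theta)+(1-\lambda)\big(1-e^{-(1-\lambda\theta)/(1-\lambda)}\big)-\sqrt\varepsilon\Big).$$

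### 5.1 The Weighted Deadline-Ranking algorithm

> **Algorithm 2** Weighted Deadline-Ranking, with parameters $\lambda,\theta$.
>
> Run the auction with these bids:
> 1. If $r_i<\lambda\theta$, then $b(i,j)=w_i\,\varphi(z_{ij}-r_i/\lambda)$.
> 2. Otherwise, $b(i,j)=w_i\big(1-e^{(r_i-1)/(1-\lambda)}\big)$, read as $0$ if $\lambda=1$.

For $\lambda=0$ this is the algorithm of Aggarwal et al. [2].

### 5.2 The algorithm's competitive ratio

**Proof of Theorem 11.** We have $u_j\ge(1-\lambda)u_j+\lambda\sum_ix_{ij}u_j$. By (2) and Lemma 6(a),
$$\mathrm{ALG}\ \ge\ \sum_{i\in L^*}\Big(y_i+\lambda\sum_jx_{ij}u_j^{-i}+(1-\lambda)\,u_{j(i)}^{-i}\Big).$$
Fix $i\in L^*$ and all other ranks, and write $u=u^{-i}_{j(i)}$.

*Ranks $r_i<\lambda\theta$.* For $\lambda>0$, apply Lemma 7 with $\beta=0$ and $r=r_i/\lambda$. This gives
$$\int_0^{\lambda\theta}y_i\,dr_i+\lambda\sum_jx_{ij}u_j^{-i}\ \ge\ \lambda w_i\big(\min(a_i,\theta)-\sqrt\varepsilon\big).$$
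The inequality is trivial for $\lambda=0$.

*Ranks $r_i\ge\lambda\theta$.* Assume $\lambda<1$, since otherwise nothing is needed from these ranks. Put $s=e^{-(1-\lambda\theta)/(1-\lambda)}$.

If $u<w_i(1-s)$, then by Lemma 6(b) vertex $i$ is matched whenever
$$\lambda\theta\le r_i<1+(1-\lambda)\ln(1-u/w_i).$$
Its surplus $w_ie^{(r_i-1)/(1-\lambda)}$ integrates over this range to $(1-\lambda)(w_i(1-s)-u)$. So, for every $u$,
$$\int_{\lambda\theta}^1y_i\,dr_i+(1-\lambda)u\ \ge\ (1-\lambda)\,w_i(1-s).$$

Adding the two bounds and summing over $L^*$ proves the theorem. ◀

## 6 Upper Bounds for vertex-weighted matching

► **Theorem 12.** *No fractional online algorithm, deterministic or randomized, is better than $(\sigma(\mu)+7/\sqrt d)$-competitive on vertex-weighted $(\mu,d)$-graphs. This holds even on graphs with a matching that covers $L$.*

Weights give the adversary a new option. An online vertex that a heavy ladder needs has a high price. By Lemma 9(b), it can supply edges to light vertices at no cost, even after they have retired.

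### 6.1 A second formula for the ratio

Let $Q$ be the quantile function of $\mu$, and let $\Lambda(p)=\int_0^pQ(v)\,dv$.

► **Lemma 13.** *With $0\ln0=0$,*
$$\sigma(\mu)=\min_{s\in[0,1]}\max\big\{1+s\ln s,\ \ s+\Lambda(1-s)\big\}.$$

**Proof.** For $s\in[0,1]$ and $0\le\kappa\le\lambda\le1$, define
$$\Phi(s;\lambda,\kappa)=(1-\lambda)(1+s\ln s)+(\lambda-\kappa)s+\mathbb E_{a\sim\mu}\min(\lambda a,\kappa).$$
This function is continuous on a product of compact convex sets, convex in $s$, and concave in $(\lambda,\kappa)$. By the minimax theorem, the minimum over $s$ and the maximum over $(\lambda,\kappa)$ can be exchanged. Writing $\kappa=\lambda\theta$, we have
$$\Phi=(1-\lambda)(1+s\ln s)+\lambda\big(s+F(\theta)-\theta s\big).$$

For $\lambda<1$, the minimum over $s$ is attained at $s=e^{-(1-\lambda\theta)/(1-\lambda)}$ and equals $\lambda F(\theta)+(1-\lambda)(1-s)$. For $\lambda=1$ the minimum is $F(\theta)$. So the max-min value is $\sigma(\mu)$.

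On the other hand,
$$F(\theta)=\int_0^1\min(Q(v),\theta)\,dv\le\Lambda(1-s)+\theta s,$$
with equality at $\theta=Q(1-s)$. So the maximum of $\Phi$ for fixed $s$ is the one in the statement. ◀

### 6.2 The instance

**Proof of Theorem 12.** Write $\sigma=\sigma(\mu)$ and $\rho=1-1/D$.

**The ladders.** Let $s_0$ attain the minimum in Lemma 13, and let $s_1=\max(s_0,1/D)$. Every ladder has $S$ rounds with $m_t=1$, where $S$ is the least positive integer with $\rho^S\le s_1$. Thus $s=\rho^S\in[\rho s_1,s_1]$ and $c=S/D$.

Since $\ln(1/\rho)\le1/(D-1)$, we have $c\ge\rho\ln(1/s)$. The function $x\ln(1/x)$ is at most $1/e$ and increases on $[0,1/e]$. Therefore
$$cs\ \ge\ \rho^2s_1\ln(1/s_1)\ \ge\ s_0\ln(1/s_0)-1/D.$$
The function $s\mapsto s+\Lambda(1-s)$ is nondecreasing and $1$-Lipschitz, and $s\le s_0+1/D$. Writing $P=1-s-cs$ and $\Lambda=\Lambda(1-s)$, we obtain
$$s+P\le\sigma+1/D,\qquad s+\Lambda\le\sigma+1/D.\tag{6}$$

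Let $\gamma=1+1/D$. Note that $0<1-p_t<1$. Let $\ell_t\ge1$ be the least integer with $\gamma^{-\ell_t}\le1-p_t$, so that $\gamma^{-\ell_t}\ge(1-p_t)/\gamma$. Put $\ell=\max_t\ell_t$ and $N=3D\ell$.

Run ladders $g=1,\dots,N$ in this order. Ladder $g$ has weight $w_g=\gamma^g$ and size $n_g=dD^{S+g}(D+1)^{N-g}$. All ladders have the same total weight $W=n_gw_g$.

**Requests.** Survivors already have degree at least $d$. When ladder $g$ ends, number its retired vertices $v=1,\dots,(1-s)n_g$. Vertex $v$ requests $\lceil d\,Q(v/n_g)\rceil\le d$ edges. Once these requests are met, the normalized degrees in the ladder stochastically dominate $\mu$.

Since $Q$ is nondecreasing and at most $1$, the number of requests is at most
$$d(n_g\Lambda+1)+n_g\ \le\ n_g(d\Lambda+2)\ \le\ n_g(d-D)(\Lambda+2/D).$$
The last step uses $d\ge D^2$, $D\ge4$ and $\Lambda\le1$. So the requests can be dealt to any *pool* of at least $n_g(\Lambda+2/D)$ online vertices, adding at most $d-D$ edges to each. Such a pool has at least $d$ vertices, as dealing requires.

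**Pools.** For each $t$ with $g+\ell_t\le N$, put the online vertices of round $t$ of ladder $g+\ell_t$ in the pool of ladder $g$. They arrive after ladder $g$ has ended. Their price is $w_g\gamma^{\ell_t}(1-p_t)\ge w_g$. Each belongs to at most one pool and has $D$ ladder edges, so its degree stays at most $d$.

If the pool is still too small, complete it with extra online vertices of price $w_g$, which arrive after all ladders. Every dealt edge has type (b).

For $g\le N-\ell$, the number of pool vertices that come from later ladders is
$$\sum_t\frac{n_{g+\ell_t}\,q_{t-1}}D=n_g\sum_t\gamma^{-\ell_t}\,\frac{q_{t-1}}D\ \ge\ \frac{n_g}\gamma\sum_t\frac{q_{t-1}-s}D=\frac{n_gP}\gamma\ \ge\ n_g\Big(P-\frac1D\Big),$$
where the last equality is (4). Allowing for rounding, the pool needs at most $n_g(\Lambda+4/D-P)^+$ extra vertices.

**The bound.** For $g\le N-\ell$, ladder $g$ and its extra vertices contribute to Lemma 9 at most
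$$W\big(s+P+(\Lambda+4/D-P)^+\big)=W\max\{s+P,\ s+\Lambda+4/D\}\le W(\sigma+5/D),$$
by (6). Each of the last $\ell$ ladders contributes at most $W(1+\Lambda+3/D)\le3W$, including its extra vertices.

Every outcome is a $(\mu,d)$-graph with $\mathrm{OPT}=NW$. Hence
$$\frac{\mathbb E[\mathrm{ALG}]}{\mathrm{OPT}}\le\sigma+\frac5D+\frac{3\ell}N=\sigma+\frac6D.$$
◀

## 7 Consequences

**Proof of Corollary 3.** Let $\mu$ be the point mass at $\alpha$. Our hard instances have $L^*=L$, so they are $(k,d)$-graphs. It remains to evaluate the two formulas.

The function $e^{\theta-1}(1-\min(\alpha,\theta))$ is minimized at $\theta=\alpha$. This gives $\tau(\alpha)$.

By Lemma 13,
$$\sigma(\mu)=\min_s\max\{1+s\ln s,\ \alpha+(1-\alpha)s\}.$$
The first function decreases on $[0,1/e]$, from $1$ to its global minimum $1-1/e$. The second is nondecreasing. At $s=1/e$, the second is at most the first exactly when $\alpha\le(e-2)/(e-1)$, and then $\sigma=1-1/e$.

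For larger $\alpha<1$, the minimum is attained at their crossing point $s=e^{-c}<1/e$. There $(1-\alpha)(1-e^{-c})=ce^{-c}$, which is the stated equation. For $\alpha=1$ the value is $1$. ◀

**When degrees help.** The two formulas show exactly which profiles allow one to beat $1-1/e$ as $d\to\infty$.

- Without weights, this is possible if and only if $F(\theta)>1-e^{-\theta}$ for some $\theta\in[0,1]$.
- With weights, it is possible if and only if $\Lambda(1-1/e)>1-2/e$.

For example, any fixed positive lower bound on the normalized degrees helps in the unweighted problem. The uniform profile on $[0,1]$ does not help, since $\theta-\theta^2/2\le1-e^{-\theta}$.

**Capacities.** Suppose that server $i$ has capacity $B(i)$ and degree at least $kB(i)$, and that online degrees are at most $d$, with $k\le d$. Replace $i$ by $B(i)$ copies and put $x_{ij}=1/(dB(i))$ on the edges of each copy. Theorem 5 then gives an integral algorithm for $b$-matching with ratio $\tau(k/d)-1/\sqrt{d\min_iB(i)}$. The loss does not depend on the number of servers.

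**AdWords.** Fractional vertex-weighted matching is the case of fractional AdWords in which every nonzero bid equals the bidder's budget. So the upper bound $\sigma(k/d)+7/\sqrt d$ also holds for fractional AdWords on $(k,d)$-graphs. At $k=d/2$ it tends to $0.6423\ldots$ as $d\to\infty$. The bound computed in [10] is $0.69485$, for $d=100$.

**Some knowledge of the profile is necessary.** Let $d$ online vertices arrive, each adjacent to the same $d-1$ common offline vertices and to one offline vertex of its own. (This opening also appears in [15].) Let $f$ be the expected amount that an algorithm assigns to the $d$ non-common vertices. Consider two continuations.

- Each non-common vertex receives $d-1$ further private neighbors. The result is a $(d,d)$-graph, and the algorithm earns at most $2d-f$.
- Each common vertex receives one private neighbor. The algorithm earns at most $d-1+f$.

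In both cases $\mathrm{OPT}=2d-1$, so the two ratios sum to at most $3/2+O(1/d)$. Since $1+(1-1/e)>3/2$, no single algorithm is asymptotically optimal for all profiles.

## References

1. A. Aamand, J. Y. Chen, and P. Indyk. (Optimal) online bipartite matching with degree information. In *NeurIPS*, 2022.
2. G. Aggarwal, G. Goel, C. Karande, and A. Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. In *SODA*, 2011.
3. S. Albers and S. Schubert. Tight bounds for online matching in bounded-degree graphs with vertex capacities. In *ESA*, 2022.
4. Y. Azar, I. R. Cohen, and A. Roytman. Online lower bounds via duality. In *SODA*, 2017.
5. A. Bhangale, A. Chakraborty, and P. Harsha. Optimal online bipartite matching in degree-2 graphs. In *ISAAC*, 2025.
6. S. Borst and M. Springer. Beyond the half-approximation: Fair and efficient online class matching. arXiv:2605.23408, 2026.
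7. N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In *ESA*, 2007. (Source of the rounding used in [10].)
8. R. V. Chacon and J. B. Walsh. One-dimensional potential embedding. In *Séminaire de Probabilités X*, 1976.
9. D. Choo, B. Jin, and Y. Shin. Learning-augmented online bipartite fractional matching. arXiv:2505.19252, 2025.
10. I. R. Cohen and B. Peng. Primal-dual schemes for online matching in bounded degree graphs. In *ESA*, 35:1–35:17, 2023.
11. I. R. Cohen, B. Peng, and D. Wajc. Tight bounds for online edge coloring. In *FOCS*, 2019.
12. I. R. Cohen and D. Wajc. Randomized online matching in regular graphs. In *SODA*, 2018.
13. N. R. Devanur, K. Jain, and R. D. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In *SODA*, 2013.
14. A. Eden, M. Feldman, A. Fiat, and K. Segal. An economics-based analysis of RANKING for online bipartite matching. In *SOSA*, 2021.
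15. Y. Feng, H. Li, X. Wu, and S. Zhou. Degree-bounded online bipartite matching: OCS vs. Ranking. arXiv:2510.00965, 2025.
16. R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, 1990.
17. H. G. Kellerer. Markov-Komposition und eine Anwendung auf Martingale. *Mathematische Annalen*, 198, 1972.
18. J. D. C. Little. A proof for the queuing formula $L=\lambda W$. *Operations Research*, 9(3), 1961.
19. A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani. AdWords and generalized online matching. *Journal of the ACM*, 54(5), 2007.
20. J. Naor and D. Wajc. Near-optimum online ad allocation for targeted advertising. *ACM Transactions on Economics and Computation*, 6(3–4), 2018.
21. D. Panigrahi and I. Zhang. The competitive ratio of online budgeted allocation is strictly smaller than $1-1/e$. arXiv:2610.41136, 2026.
22. P. Xu. Certifying capacity and gaps of the rank-dependent gain-sharing framework for Ranking. arXiv:2610.17545, 2026.
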